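# Learning approximate Nash equilibria in large games with damped improvement cycles

Claude

*Autonomous unpublished manuscript*

Keywords: imitation, innovation, improvement cycle, monotone game, Nash equilibrium

**Abstract**

Cartwright (2003a) proved that players who innovate, and who imitate within cliques of similar players, almost surely reach an approximate Nash, imitation equilibrium of a large coordination game. Coordination excludes cycles of group improvements. We show that such cycles can be allowed if they are *damped*: on balance, each step must erode the incentive of at least one participant. The result requires payoffs that respond smoothly to the actions of the population, and innovators who choose a best reply with positive probability. Neither requirement is needed when there are no cycles, a case that already contains Cartwright's theorem. Cliques may have any size up to a fixed fraction of the population. Applications include smooth markets with strongly monotone prices, and Jordan's game with an arbitrarily small crowding cost. For linear monotone markets, damping is necessary as well as sufficient for convergence at every tolerance and in all large populations.

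## 1 Introduction

Many convergence results for simple learning rules rest on a quantity that rises whenever players improve their positions. No such quantity exists if improvements can lead back to where they began. In this paper we give conditions under which a large population learns an approximate Nash equilibrium despite such cycles.

We use the model of Cartwright (2003a). A player sometimes copies the most successful member of her reference group. At other times she looks for a strategy that would raise her payoff by more than $\varepsilon$. Cartwright's main result, his Theorem 2, establishes almost sure convergence in large games under two conditions. First, the population is divided into cliques of similar players, each with between $L$ and $U$ members, where $U$ is fixed as the population grows. Second, the game is a coordination game: total payoff rises whenever at least $L$ players change strategy and all of them gain. His Example 6, a population version of matching pennies, shows that some restriction on the game is needed. The approach is developed further in Cartwright (2003b, 2007).

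Our main result replaces coordination with a weaker condition. When a group changes strategy, the change affects each member's reason for taking part. We call the largest fall in incentive among the members the *damping* of the step. Theorem 1 shows that play converges if total damping around every improvement cycle is at least a fixed positive multiple of the cycle's length. The multiple may be arbitrarily small, and some steps may be self-reinforcing. We assume a smoothness condition on payoffs, and that an innovator has some chance of finding a best reply. If there are no improvement cycles, both assumptions can be dropped. We then obtain Cartwright's theorem with no lower bound on clique size, and with $L$ and $U$ allowed to be proportional to the population.

Our second result shows that damping is the exact condition in a natural class of games. Suppose that players choose bundles of goods, and that prices are a linear monotone function of average demand. Theorem 2 identifies the price matrices for which convergence holds at every $\varepsilon$ and in all large populations, given small cliques of similar players and innovators who can find best replies. These are precisely the matrices for which cycles are damped. Every other monotone matrix contains a copy of matching pennies.

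Existing results on reaching equilibrium through improvements cover potential and near-potential games (Monderer and Shapley 1996, Candogan, Ozdaglar and Parrilo 2013), supermodular games (Friedman and Mezzetti 2001) and classes of games with a scalar aggregate (Dindoš and Mezzetti 2006, Babichenko 2018). They also cover games in which every subgame has a unique pure equilibrium (Fabrikant, Jaggard and Schapira 2013). Milchtaich (2026) gives a recent account. We assume none of these structures.

Closest to our applications is the work of Hofbauer and Sandholm (2009) on monotone, or stable, games. Zusai (2018) and Gentile et al. (2019) study related dynamics with switching costs. These authors consider a continuum of players and asymptotic convergence. We need a finite population to reach a state at which every player is satisfied. The distinction matters, since matching pennies is a stable game. Our result also covers games that are not monotone, through a version of the P-function property of variational inequalities (see Parise and Ozdaglar 2019).

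Three ideas in the proof are borrowed. Moving a clique by one innovation followed by imitation is due to Cartwright (2003a). Giving priority to the player with most to gain is familiar from congestion games (Chien and Sinclair 2011). Tracking the maximum that such a rule serves recalls the analysis of longest-queue-first scheduling by Dimakis and Walrand (2006). Our contribution is to show that a cycle of this rule can be regrouped into an improvement cycle with almost no damping.

Section 2 sets out the model and Section 3 proves the main result. Section 4 applies it to games with improvement cycles. Section 5 contains closing remarks.

## 2 The model

### 2.1 Pregames and large games

We follow Wooders, Cartwright and Selten (2001) and Cartwright (2003a). A *pregame* $\mathcal G=(\Omega,S,h)$ consists of a compact metric space of attributes $\Omega$, a set $S$ of $K\ge2$ strategies, and a payoff function $h$. A *population* is a set $N$ of $n$ players together with a map $\alpha:N\to\Omega$.

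The *weight function* of a strategy vector $\sigma\in S^N$ counts the players with each combination of attribute and strategy. Let $w_{-i}(\sigma)$ be this count with player $i$ omitted. In the induced game $\Gamma(N,\alpha)$, her payoff from strategy $s$ is

$$u_i(s,\sigma)=h(\alpha(i),s,w_{-i}(\sigma)).$$

This does not depend on $\sigma_i$. We write $u_i(\sigma)=u_i(\sigma_i,\sigma)$.

**Large game property:** For every $\gamma>0$ there are $\delta_c(\gamma),\delta_g(\gamma)>0$ such that the following hold in all sufficiently large populations.

1. If every attribute is moved by less than $\delta_c(\gamma)$, then every $u_i(s,\sigma)$ changes by less than $\gamma$.
2. If the weight functions of $\sigma$ and $\tau$ are at $\ell^1$ distance less than $\delta_g(\gamma)n$, then $|u_i(s,\sigma)-u_i(s,\tau)|<\gamma$ for all $i$ and $s$.

The *movers* between $\sigma$ and $\tau$ are the players $i$ with $\sigma_i\ne\tau_i$. Their number divided by $n$ is denoted $d(\sigma,\tau)$.

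### 2.2 Reference network

Each player $i$ has a reference group $R_i$ that contains her. We write $R\in\mathcal R(\theta,\delta)$ if $N$ is partitioned into *cliques* such that

1. $R_i$ is the clique containing $i$,
2. each clique has at most $\theta n$ members, and
3. any two members of a clique have attributes at distance less than $\delta$.

Cartwright's large game reference networks, with bounds $L$, $U$ and $\delta$, are the partitions of this kind whose cliques have at least three members and between $L$ and $U$ members. (We read his bound on distance as strict, to match the large game property.) They belong to $\mathcal R(\theta,\delta)$ once $n\ge U/\theta$.

### 2.3 The imitation with innovation dynamic

Fix $\varepsilon>0$, and let $\sigma$ be the strategy vector of the previous period. Players choose independently. Player $i$ uses the innovation heuristic with probability $\lambda_i\in(0,1)$, and the imitation heuristic otherwise.

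**Imitation heuristic:** A *success example* of $i$ is a player $j$ who maximizes $u_j(\sigma)$ over $R_i$. Player $i$ chooses the strategy of each success example with positive probability. If they all play $\sigma_i$, she keeps $\sigma_i$.

**Innovation heuristic:** An *innovation opportunity* for $i$ is a strategy $s$ with $u_i(s,\sigma)>u_i(\sigma)+\varepsilon$. If she has none, she keeps $\sigma_i$. Otherwise at least one opportunity is chosen with positive probability.

Any time-homogeneous Markov chain that meets these requirements is called a *dynamic*. A dynamic *admits best replies* if, whenever $i$ has an innovation opportunity, her innovation heuristic chooses some maximizer of $u_i(\cdot,\sigma)$ with positive probability. When $K=2$, every dynamic admits best replies.

**Nash, imitation $\varepsilon$-equilibrium:** A strategy vector at which no player has an innovation opportunity, and every success example of every player $i$ plays $\sigma_i$.

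Such vectors are absorbing. We say that a dynamic *converges* if it almost surely reaches one from every initial vector.

## 3 Large games and convergence

### 3.1 Improvement cycles and damping

A vector $\xi$ lies *between* $\sigma$ and $\tau$ if $\xi_j\in\{\sigma_j,\tau_j\}$ for all $j$. For $\sigma\neq\tau$, the step from $\sigma$ to $\tau$ is a *$\gamma$-improvement* if

$$u_i(\tau_i,\xi)>u_i(\sigma_i,\xi')+\gamma$$

for every mover $i$ and all $\xi,\xi'$ between $\sigma$ and $\tau$. Each mover thus gains more than $\gamma$, whichever of the others take part. The definition is deliberately demanding: the fewer steps that qualify, the weaker our hypotheses will be.

The *loss of incentive* of a mover $i$ is

$$\big[u_i(\tau_i,\sigma)-u_i(\sigma_i,\sigma)\big]-\big[u_i(\tau_i,\tau)-u_i(\sigma_i,\tau)\big].$$

The *damping* $D(\sigma,\tau)$ is the largest loss of incentive among the movers. It may be negative.

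**Damped cycle:** A *$(\theta,\gamma)$-cycle* is a sequence $\sigma^0,\dots,\sigma^m=\sigma^0$, with $m\ge1$, in which every step is a $\gamma$-improvement with at least $\theta n$ movers. It is *$\kappa$-damped* if

$$\sum_{k=1}^mD(\sigma^{k-1},\sigma^k)\ \ge\ \kappa\sum_{k=1}^md(\sigma^{k-1},\sigma^k).$$

### 3.2 Regular pregames

Damping compares changes in payoffs with the number of movers. We therefore need some control over marginal effects.

**Regular pregame:** There are $\Lambda>0$, a nonnegative sequence $e_n\to0$ and, for each $\beta>0$, a number $\delta^*(\beta)>0$ with the following properties. In any population of size $n$, and for all $i,s,\sigma,\tau$,

$$|u_i(s,\tau)-u_i(s,\sigma)|\le\Lambda\, d(\sigma,\tau)+e_n. \tag{1}$$

If the attributes of $i$ and $j$ are at distance less than $\delta^*(\beta)$, then also

$$\big|[u_i(s,\tau)-u_i(s,\sigma)]-[u_j(s,\tau)-u_j(s,\sigma)]\big|\le\beta\, d(\sigma,\tau)+e_n. \tag{2}$$

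All our applications have the form

$$u_i(s,\sigma)=F(\alpha(i),s,z_{-i}(\sigma)),\qquad z_{-i}(\sigma)=\frac1n\sum_{j\ne i}g(\alpha(j),\sigma_j)\in\mathbb R^H, \tag{3}$$

where $g$, $F$ and $\nabla_zF$ are continuous. Such a pregame has the large game property, by uniform continuity on compact sets.

It is also regular. Let $z(\sigma)$ be the same sum with player $i$ included. Replacing $z_{-i}$ by $z$ changes payoffs by $O(1/n)$, and $|z(\tau)-z(\sigma)|\le2\max|g|\,d(\sigma,\tau)$. Now integrate $\nabla_zF$ along the segment from $z(\sigma)$ to $z(\tau)$. Boundedness of the gradient gives (1), and its uniform continuity gives (2).

### 3.3 Main result

We begin with two lemmas. In both, the pregame has the large game property and $\varepsilon>0$ is fixed.

**Lemma 1:** There are $\theta_0>0$ and $\eta_0$ such that, for $n>\eta_0$ and all $i,j,s,\sigma,\tau$,

$$d(\sigma,\tau)\le\theta_0\ \Longrightarrow\ |u_i(s,\sigma)-u_i(s,\tau)|<0.01\varepsilon, \tag{4}$$

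$$\operatorname{dist}(\alpha(i),\alpha(j))<\delta_c(\varepsilon/3)\ \Longrightarrow\ |u_i(s,\sigma)-u_j(s,\sigma)|<0.36\varepsilon. \tag{5}$$

**Proof:** The weight functions of $\sigma$ and $\tau$ are at distance at most $2n\,d(\sigma,\tau)$. So (4) holds for large $n$ with $\theta_0=\delta_g(0.01\varepsilon)/3$.

For (5), take $n\ge2/\theta_0$, and obtain $\sigma'$ from $\sigma$ by letting both $i$ and $j$ play $s$. Exchanging the attributes of $i$ and $j$ turns $u_i(s,\sigma')$ into $u_j(s,\sigma')$. For large $n$ these two numbers therefore differ by less than $\varepsilon/3$. By (4), returning from $\sigma'$ to $\sigma$ adds less than $0.02\varepsilon$. ■

Call a strategy vector *conformist* if it is constant on each clique.

**Lemma 2:** Let $n>\eta_0$ and $R\in\mathcal R(\theta,\delta)$, where $\delta\le\delta_c(\varepsilon/3)$.

1. From any vector, a conformist vector is reached with positive probability.
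2. Let $\sigma$ be conformist, and let $b$ be an innovation opportunity that the innovation heuristic of player $i$ chooses with positive probability. Then, with positive probability, play reaches the vector in which the clique $R_i$ has switched to $b$ and all other strategies are as in $\sigma$.

**Proof:** For the first claim, let all members of each clique copy the same success example.

For the second, let $i$ innovate to $b$ while everyone else imitates. Only $i$ changes strategy. Call the new vector $\sigma'$. By (5), any other member $j$ of her clique has

$$u_j(\sigma')=u_j(\sigma_i,\sigma')<u_i(\sigma_i,\sigma')+0.36\varepsilon<u_i(\sigma').$$

So $i$ is the only success example in her clique. In the next period, let every player copy a success example. ■

We can now state the main result.

**Theorem 1:** Let $\mathcal G$ have the large game property and let $\varepsilon>0$.

(a) There are $\theta>0$ and $\eta$ with the following property. If $n>\eta$, $R\in\mathcal R(\theta,\delta_c(\varepsilon/3))$ and $\Gamma(N,\alpha)$ has no $(\theta,\varepsilon/5)$-cycle, then every dynamic converges.

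(b) Suppose that $\mathcal G$ is also regular, and let $\kappa>0$. There are $\theta,\delta>0$ and $\eta$ with the following property. If $n>\eta$, $R\in\mathcal R(\theta,\delta)$ and every $(\theta,\varepsilon/5)$-cycle of $\Gamma(N,\alpha)$ is $\kappa$-damped, then every dynamic that admits best replies converges.

The constants depend only on $\mathcal G$, $\varepsilon$ and, in (b), $\kappa$.

**Proof:** For (a), take $\theta=\theta_0/(2K)$ and $\eta=\eta_0$.

For (b), put

$$\beta=\frac\kappa8,\qquad \delta=\min\Big\{\delta_c(\varepsilon/3),\ \frac{\delta^*(\beta)}2\Big\},\qquad q=\min\Big\{1,\ \frac\kappa{16\Lambda}\Big\}.$$

Partition $\Omega$ into finitely many cells of diameter less than $\delta$. Let $J$ be $K^2$ times the number of cells, and define

$$\ell_k=\frac{\theta_0}2\Big(\frac q2\Big)^k\quad(k=0,\dots,J),\qquad\theta=\ell_J.$$

Choose $\eta\ge\eta_0$ so that $6e_n\le\kappa\theta/4$ for all $n>\eta$.

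In either case, suppose that the hypotheses hold but the dynamic does not converge.

*Step 1: an endless sequence of clique moves.* The state space is finite, so there is a vector from which no Nash, imitation $\varepsilon$-equilibrium can be reached. By Lemma 2, the set $Z$ of conformist vectors with this property is nonempty. At every vector in $Z$ some player has an innovation opportunity, since otherwise that vector would be an equilibrium.

For each $\sigma\in Z$, select such a player, called the *leader*, and an opportunity that her innovation heuristic chooses with positive probability. In case (b), select a leader who attains

$$\rho(\sigma)=\max_{i,s}\,[u_i(s,\sigma)-u_i(\sigma)],$$

and let the opportunity be a best reply.

Switching the leader's clique to the selected strategy maps $Z$ into itself, by Lemma 2. This map has a periodic orbit. Repeating the orbit gives a sequence $\sigma(t)$ indexed by all integers $t$. Between times $t$ and $t+1$, a clique $C_t$ with leader $i_t$ switches from $a_t$ to $b_t$. For $p\le t$, write

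$$\mu(p,t)=\frac1n\sum_{p\le r<t}|C_r|.$$

Then $d(\sigma(p),\sigma(t))\le\mu(p,t)$.

*Step 2: short stretches are improvements.* Let $p<t$ and $\mu(p,t)\le\theta_0$. If $p\le r<t$ and $j\in C_r$, then (4) and (5) give

$$u_j(b_r,\sigma(p))-u_j(a_r,\sigma(p))>\varepsilon-0.72\varepsilon-0.02\varepsilon=0.26\varepsilon.$$

So each switch by $j$ in this stretch raises the fixed function $u_j(\cdot,\sigma(p))$ by more than $0.26\varepsilon$. She switches fewer than $K$ times and cannot return to her initial strategy. Hence

$$d(\sigma(p),\sigma(t))\ge\mu(p,t)/K.$$

Every vector between $\sigma(p)$ and $\sigma(t)$ is within $\theta_0$ of $\sigma(p)$. Two more applications of (4) show that the step from $\sigma(p)$ to $\sigma(t)$ is a $0.24\varepsilon$-improvement, and so an $\varepsilon/5$-improvement.

*Step 3: proof of (a).* For each $t$, let $p(t)$ be the latest $p<t$ with $\mu(p,t)\ge\theta_0/2$. No clique has more than $\theta_0n/2$ members, so $\mu(p(t),t)\le\theta_0$. By Step 2, the step from $\sigma(p(t))$ to $\sigma(t)$ is an $\varepsilon/5$-improvement with at least $\theta n$ movers.

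Two of the vectors at times $0,p(0),p(p(0)),\dots$ must coincide. The steps between them, read forward in time, form a $(\theta,\varepsilon/5)$-cycle. This contradiction proves (a). The remaining steps concern (b).

*Step 4: no clique moves twice in a short stretch.* Let $\mu(p,t)\le\theta_0$. We claim that $C_p,\dots,C_t$ are distinct. If not, let $r<r'$ be consecutive times in $[p,t]$ at which one clique moves. At time $r'$ its leader $j=i_{r'}$ is playing $b_r$. That strategy was a best reply for $i_r$ at time $r$. By (4) and (5),

$$u_j(s,\sigma(r'))-u_j(b_r,\sigma(r'))<0.74\varepsilon\quad\text{for all }s.$$

So $j$ has no innovation opportunity at time $r'$, a contradiction. It follows in particular that $d(\sigma(p),\sigma(t))=\mu(p,t)$.

*Step 5: the loss of incentive of a leader.* Write $\rho_t=\rho(\sigma(t))$ and

$$A_r(\xi)=u_{i_r}(b_r,\xi)-u_{i_r}(a_r,\xi).$$

By the choice of leader, $A_r(\sigma(r))=\rho_r$. Let $p\le r<t$ and $\mu(p,t)\le\theta_0$. By Step 4, player $i_r$ is already playing $a_r$ at time $p$, and player $i_t$ is already playing $a_t$ at time $r$. Therefore

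$$A_r(\sigma(p))\le\rho_p,\qquad A_t(\sigma(r))\le\rho_r.$$

By (1), each of $A_r$ and $A_t$ changes by at most $2\Lambda\mu(r,t)+2e_n$ between $\sigma(r)$ and $\sigma(t)$. Thus

$$A_r(\sigma(t))\ \ge\ \rho_r-2\Lambda\mu(r,t)-2e_n\ \ge\ \rho_t-4\Lambda\mu(r,t)-4e_n,$$

and so

$$A_r(\sigma(p))-A_r(\sigma(t))\le\rho_p-\rho_t+4\Lambda\mu(r,t)+4e_n. \tag{6}$$

This bound is useful for leaders who move near the end of the stretch. We next choose the stretch so that every mover resembles such a leader.

*Step 6: choosing the stretch.* Give time $r$ a *label*, consisting of the cell containing $\alpha(i_r)$ and the pair $(a_r,b_r)$. There are at most $J$ labels.

Fix $t$. The *age* of a label that occurs before $t$ is $\mu(r,t)$, where $r$ is its last occurrence before $t$. The $J+1$ intervals $(q\ell_k,2\ell_k]$ are disjoint, so one of them contains no age. Denote it by $(q\ell,2\ell]$.

Let $p=p(t)$ be the latest time with $p<t$ and $\mu(p,t)\ge\ell$, and put $d=\mu(p,t)$. Cliques have at most $\theta n\le\ell n$ members, so

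$$\theta\le\ell\le d\le2\ell\le\theta_0.$$

By Steps 2 and 4, the step from $\sigma(p)$ to $\sigma(t)$ is an $\varepsilon/5$-improvement with exactly $dn$ movers.

Take any mover $j$. She switches exactly once, at some time $r'\in[p,t)$. Let $r\ge r'$ be the last time before $t$ with the same label as $r'$. The age $\mu(r,t)$ is at most $d\le2\ell$. By the choice of $\ell$, it is therefore at most $q\ell\le qd$.

Players $j$ and $i_r$ make the same switch, and their attributes are at distance less than $2\delta\le\delta^*(\beta)$. By (2), their losses of incentive over the step differ by at most $2\beta d+2e_n$. By (6), the loss of $j$ is then at most

$$\rho_p-\rho_t+4\Lambda qd+2\beta d+6e_n.$$

Each of the last three terms is at most $\kappa d/4$. Since $j$ was arbitrary,

$$D(\sigma(p),\sigma(t))\le\rho(\sigma(p))-\rho(\sigma(t))+\tfrac34\kappa\,d(\sigma(p),\sigma(t)). \tag{7}$$

*Step 7: proof of (b).* As in Step 3, iterating $t\mapsto p(t)$ produces a $(\theta,\varepsilon/5)$-cycle. Sum (7) over its steps. The terms in $\rho$ cancel, leaving $\sum D\le\frac34\kappa\sum d$. The cycle is not $\kappa$-damped, which is a contradiction. ■

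### 3.4 Coordination games and the number of societies

Cartwright calls $\Gamma(N,\alpha)$ a *coordination game with bound $L$* if $\sum_iu_i(\tau)>\sum_iu_i(\sigma)$ whenever there are at least $L$ movers and each has $u_i(\tau)>u_i(\sigma)$. A *generalized ordinal potential* is a function that rises with every profitable unilateral change of strategy (Monderer and Shapley 1996).

**Corollary 1:** Let $\mathcal G$, $\varepsilon$, $\theta$ and $\eta$ be as in Theorem 1(a), and let $n>\eta$ and $R\in\mathcal R(\theta,\delta_c(\varepsilon/3))$. Every dynamic converges if $\Gamma(N,\alpha)$ is a coordination game with bound $L\le\theta n$, or if it has a generalized ordinal potential.

**Proof:** In the first case, total payoff would rise at every step of a $(\theta,\varepsilon/5)$-cycle. In the second, each step can be carried out one mover at a time, and the potential would rise at every switch. In neither case can a cycle exist. ■

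In Cartwright's Theorem 2 we have $L\le U$. That theorem follows on taking $n>\max\{\eta,U/\theta\}$.

Because cliques may be proportional to the population, their number need not grow with it. Partition $\Omega$ into $Q$ cells of diameter less than $\delta$. Divide the players of each cell into cliques of size $\lfloor\theta n\rfloor$ and at most one smaller clique. For $n\ge1/\theta$ this gives a network in $\mathcal R(\theta,\delta)$ with at most $Q+2/\theta$ cliques. Under either part of Theorem 1, play then ends with a bounded number of *societies*, that is, cliques whose members share a strategy. Cartwright's Theorem 3 obtains such a bound by assuming that players benefit when similar players join them. We do not need that assumption, although his theorem, unlike ours, allows a clique to contain the whole population.

## 4 Games with improvement cycles

Call a pregame *learnable* if, for every $\varepsilon>0$, there are $\theta,\delta>0$ and $\eta$ such that every dynamic that admits best replies converges whenever $n>\eta$ and $R\in\mathcal R(\theta,\delta)$. The requirement applies to all large populations, whatever their attributes.

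### 4.1 Self-limiting games

Let $v(\sigma,\tau)=\max_{i,s}|u_i(s,\tau)-u_i(s,\sigma)|$.

**Self-limiting pregame:** There are $c>0$ and a nonnegative sequence $e'_n\to0$ such that, in every population of size $n$ and for all $\sigma\ne\tau$,

$$d(\sigma,\tau)\,D(\sigma,\tau)\ge c\,v(\sigma,\tau)^2-e'_n.$$

A step that has an appreciable effect on payoffs must thus weaken the incentive of at least one mover. This is an analogue, for large games, of the uniform block P-function property.

**Corollary 2:** A regular, self-limiting pregame with the large game property is learnable.

**Proof:** Consider a $(\theta,\gamma)$-cycle, and write $d_k$, $D_k$ and $v_k$ for the values at step $k$. Decompose the change in the payoff of player $i$ at that step as

$$\big[u_i(\sigma_i^k,\sigma^k)-u_i(\sigma_i^{k-1},\sigma^k)\big]+\big[u_i(\sigma_i^{k-1},\sigma^k)-u_i(\sigma_i^{k-1},\sigma^{k-1})\big].$$

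The first bracket exceeds $\gamma$ if she moves, and is zero otherwise. The second is at least $-v_k$. Her payoff changes sum to zero around the cycle, so $\sum v_k$ is at least $\gamma$ times the number of her moves. Averaging over players gives $\sum v_k\ge\gamma\sum d_k$. By the Cauchy–Schwarz inequality, and since $d_k\ge\theta$,

$$\sum D_k\ \ge\ c\sum\frac{v_k^2}{d_k}-e'_n\sum\frac1{d_k}\ \ge\ \Big(c\gamma^2-\frac{e'_n}{\theta^2}\Big)\sum d_k.$$

Apply Theorem 1(b) with $\gamma=\varepsilon/5$ and $\kappa=c\gamma^2/2$. The resulting $\theta$ does not depend on $n$, so every $(\theta,\gamma)$-cycle is $\kappa$-damped once $n$ is large. ■

**Example 1:** In (3), let $F(\omega,s,z)=f(\omega,s)-g(\omega,s)\cdot P(z)$, with $f$ and $g$ continuous. A strategy uses a bundle $g$ of goods, whose prices $P$ depend on average demand. Suppose that $P$ is continuously differentiable and strongly monotone, so that for some $c>0$

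$$(z'-z)\cdot(P(z')-P(z))\ge c|z'-z|^2.$$

The Jacobian of $P$ need not be symmetric.

For any step, put $\Delta=z(\tau)-z(\sigma)$. The sum of the movers' losses of incentive, divided by $n$, is

$$\Delta\cdot\big(P(z(\tau))-P(z(\sigma))\big)+O(1/n).$$

Hence $dD\ge c|\Delta|^2-O(1/n)$. Also $v\le C|\Delta|+O(1/n)$ for some constant $C$. The pregame is self-limiting, and therefore learnable. ♦

**Example 2:** We add a crowding cost $c\in(0,\frac12)$ to the three-sided matching pennies game of Jordan (1993). Let $\Omega=\{1,2,3\}$ and $S=\{-1,1\}$. Let $z_k$ be the sum of the strategies of the players with attribute $k$, divided by $n$. Such a player $i$ receives $s\,y_k(z_{-i})/2$ from strategy $s$, where

$$y_1(z)=z_2-cz_1,\qquad y_2(z)=z_3-cz_2,\qquad y_3(z)=-z_1-cz_3.$$

With $n/3$ players of each attribute, the three groups can follow the cycle

$$(+,+,+)\to(+,+,-)\to(+,-,-)\to(-,-,-)\to(-,-,+)\to(-,+,+)\to(+,+,+).$$

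Every mover gains, whether the members of a group switch together or in turn. So the game has no generalized ordinal potential, and is not a coordination game with any bound $L\le n/3$. Nor is it monotone: that would require $x\cdot y(x)\le0$ for all $x$, which fails at $x=(1,1,0)$.

The pregame is nevertheless self-limiting. For any step, put $x=z(\tau)-z(\sigma)$ and $\|x\|=\max_k|x_k|$. If $x_k\ne0$, some player with attribute $k$ switches to $\operatorname{sgn}x_k$. Up to $O(1/n)$, her loss of incentive is $L_k$, where

$$L_1=c|x_1|-x_2\operatorname{sgn}x_1,\quad L_2=c|x_2|-x_3\operatorname{sgn}x_2,\quad L_3=c|x_3|+x_1\operatorname{sgn}x_3.$$

Suppose that $|x_k|=\|x\|>0$, and read indices modulo 3.

- If $|x_{k+1}|\le c\|x\|/2$, then $L_k\ge c\|x\|/2$.
- If not, but $|x_{k+2}|\le c^2\|x\|/4$, then $L_{k+1}\ge c^2\|x\|/4$.
- Otherwise every coordinate exceeds $c^2\|x\|/4$ in absolute value. The numbers $-x_2\operatorname{sgn}x_1$, $-x_3\operatorname{sgn}x_2$ and $x_1\operatorname{sgn}x_3$ have a positive product, so one of them is positive. The corresponding loss is at least $c^3\|x\|/4$.

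Thus $D\ge c^3\|x\|/4-O(1/n)$, and this also holds when $x=0$. Since $d\ge\|x\|/2$ and $v\le\|x\|+O(1/n)$, Corollary 2 applies. The pregame is learnable however small $c$ may be. ♦

### 4.2 Linear markets

Let $M$ be an $H\times H$ matrix with $x\cdot Mx\ge0$ for all $x$. In the *linear market* $\mathcal G_M$, an attribute specifies for each strategy $s$ a taste $f(s)\in[-1,1]$ and a bundle $g(s)$ in the closed unit ball of $\mathbb R^H$. All such attributes are allowed. Payoffs are

$$u_i(s,\sigma)=f_i(s)-g_i(s)\cdot Mz_{-i}(\sigma),$$

which has the form (3). Call a vector $x$ *neutral* if $x\cdot Mx=0$.

**Theorem 2:** For a linear market $\mathcal G_M$, the following are equivalent.

(i) $x\cdot My=0$ for all neutral $x$ and $y$.

(ii) For every $\gamma>0$ there is $\kappa>0$ such that, for every $\theta>0$, all $(\theta,\gamma)$-cycles in sufficiently large populations are $\kappa$-damped.

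(iii) $\mathcal G_M$ is learnable.

**Proof:** Theorem 1(b) shows that (ii) implies (iii).

*(i) implies (ii).* The neutral vectors form the kernel of $M+M^{\mathsf T}$. Let $\pi$ be the orthogonal projection onto the orthogonal complement of this kernel. There is $c>0$ with $x\cdot Mx\ge c|\pi x|^2$ for all $x$. Put $B=\max\{1,\|M\|\}$, using the operator norm. Replacing $z_{-i}$ by $z$ changes any payoff by at most $B/n$.

Given a $(\theta,\gamma)$-cycle, define $d_k$ and $D_k$ as before, and write

$$z^k=z(\sigma^k),\quad\Delta_k=z^k-z^{k-1},\quad\bar z^k=\frac{z^k+z^{k-1}}2,\quad\phi_k=\frac1n\sum_if_i(\sigma_i^k).$$

The largest loss of incentive is at least the average loss, so

$$D_k\ \ge\ \frac{\Delta_k\cdot M\Delta_k}{d_k}-\frac{4B}n\ \ge\ \frac{c|\pi\Delta_k|^2}{d_k}-\frac{4B}n. \tag{8}$$

Each mover prefers her new strategy by more than $\gamma$ at both ends of the step. Averaging these two inequalities and summing over the movers gives

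$$\gamma d_k<\phi_k-\phi_{k-1}-\Delta_k\cdot M\bar z^k+2Bd_k/n.$$

For $n\ge4B/\gamma$, summing around the cycle yields

$$\frac\gamma2\sum d_k<-\sum\Delta_k\cdot M\bar z^k. \tag{9}$$

Condition (i) says that $(I-\pi)M(I-\pi)=0$. Hence $M=\pi M+M'$, where $M'=(I-\pi)M\pi$. The identity

$$\Delta_k\cdot M'\bar z^k+\bar z^k\cdot M'\Delta_k=z^k\cdot M'z^k-z^{k-1}\cdot M'z^{k-1}$$

shows that $\sum\Delta_k\cdot M'\bar z^k=-\sum\bar z^k\cdot M'\Delta_k$. Since $|\bar z^k|\le1$, both $|\Delta_k\cdot\pi M\bar z^k|$ and $|\bar z^k\cdot M'\Delta_k|$ are at most $B|\pi\Delta_k|$. So (9) gives

$$\sum|\pi\Delta_k|\ge\frac\gamma{4B}\sum d_k.$$

By (8) and the Cauchy–Schwarz inequality,

$$\sum D_k\ge\Big(\frac{c\gamma^2}{16B^2}-\frac{4B}{n\theta}\Big)\sum d_k.$$

Thus (ii) holds with $\kappa=c\gamma^2/(32B^2)$.

*(iii) implies (i).* Suppose that (i) fails. Choose neutral unit vectors $x,y$ with $\zeta=-x\cdot My>0$. Then $y\cdot Mx=\zeta$. Fix $0<\varepsilon<\min\{1,\zeta\}$, and let $\nu$ be the least integer with $2\zeta\nu/n>\varepsilon$. For large $n$ we have $2\nu\le n$ and $\zeta\nu/n<1$.

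Label two of the strategies $1$ and $-1$. The population contains $\nu$ *matchers*, with $g(\pm1)=\pm x$, and $\nu$ *mismatchers*, with $g(\pm1)=\pm y$. Both groups have $f(\pm1)=1$. For any other strategy they have $f=-1$ and $g=0$. The remaining players have $f=0$ and $g=0$ throughout, and all begin with the same strategy.

Take any network in which each clique has a single attribute. Take any dynamic in which a player changes strategy only to copy a success example or to take an innovation opportunity. These choices include a network in any given $\mathcal R(\theta,\delta)$, once $n\ge1/\theta$, and a dynamic that admits best replies. The players outside the two groups never move.

Suppose that both groups use only $\pm1$. Let $\chi$ and $\psi$ be the sums of the strategies of the matchers and of the mismatchers, divided by $n$. From $s=\pm1$, a matcher receives $1+\zeta s\psi$ and a mismatcher receives $1-\zeta s\chi$. No other strategy is ever adopted. By the choice of $\nu$, a player has an innovation opportunity exactly when the other group is unanimous and she is playing the worse of her two replies.

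Consider the vectors at which one group is unanimous, and the second group is not unanimously playing its best reply. None of these is an equilibrium. A member of the first group would have an opportunity only if the second group were unanimous on that best reply. Her clique is also unanimous, so the first group does not move.

In the next period, either the second group is still not unanimous on its best reply, or it has become so. In the latter case the first group is playing its worse reply, and the two groups exchange roles. This nonempty set of vectors is therefore never left, and (iii) fails. ■

**Example 3:** Let

$$M=\begin{pmatrix}c&-1\\1&0\end{pmatrix},\qquad 0\le c<1.$$

Two equal groups with bundles $\pm(1,0)$ and $\pm(0,1)$ play matching pennies, with a crowding cost on one side only. If $c=0$, condition (i) fails, in line with Cartwright's Example 6. If $c>0$, the neutral vectors are the multiples of $(0,1)$, so the market is learnable.

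Neither corollary gives this conclusion. The usual improvement cycle of matching pennies is present, and a step by the second group changes payoffs without any damping. Convergence holds because every cycle must also involve enough movement by the first group. ♦

### 4.3 Discussion

The proof of Theorem 1(b) can be read as follows. Suppose that the most dissatisfied player always leads. Each leader had no more than the maximal incentive before her turn, and has the maximal incentive when her turn comes. If the steps kept eroding the incentives of those who make them, the maximum would drift downward, and it cannot do so forever. The difficulty is that a leader's incentive may collapse after she has moved, when it no longer affects the maximum. Step 6 deals with this by choosing stretches in which every kind of move occurs again close to the end.

The requirement $\kappa>0$ cannot be relaxed. In the population constructed in the proof of Theorem 2, the movers' losses of incentive sum to zero at every step. Every cycle is therefore $0$-damped, yet play does not converge. Some bound on clique size is also needed. Take $K=2$, $H=1$ and $M=1$, with identical players who have $f=0$ and bundles $\pm1$. If the whole of a large population forms one clique, there is no Nash, imitation $\varepsilon$-equilibrium for $\varepsilon<1$.

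The results also bear on the role of imitation. In Cartwright's argument, imitation assembles the groups of $L$ players to which coordination applies. Corollary 1 allows cliques with one member, for whom imitating means keeping the same strategy. So, for fixed $\varepsilon>0$, innovation with inertia already converges in large coordination games with bound $L\le\theta n$.

## 5 Conclusion

We have shown that imitation within small cliques of similar players, combined with innovation that admits best replies, leads to an approximate Nash, imitation equilibrium in regular large games whose improvement cycles are damped. When there are no cycles, regularity and best replies are unnecessary. Among linear monotone markets, damping characterizes the pregames that are learnable.

Two questions remain. We do not know whether Theorem 1(b) holds, with three or more strategies, for innovators who may never find a best reply. We have also said nothing about speed. The proof uses paths that have positive but possibly very small probability, and a useful bound on waiting times would require further assumptions on the heuristics.
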